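# Representing spherical tensors with two vectors at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant spherical tensor of a point cloud can be written as a sum of scalar functions multiplied by maximal Clebsch–Gordan couplings of the input vectors. Couplings of three distinct vectors always suffice, whereas mirror symmetry confines a coupling of two vectors to about half of the tensor components. We determine exactly when couplings of two vectors are nevertheless enough. Around a single center they fail only on an axial family and on subsets of five sporadic arrangements of directions. When all atoms serve as centers, they are universal at every positive angular order and for both parities as soon as there are ten atoms. This threshold is sharp: up to similarity, exactly one nine-atom structure fails. For identical atoms the sharp threshold is nine. More generally, we find the minimal body order of a universal tensor basis for every angular order, parity and number of atoms $n\ge4$.

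## I. Introduction

Many quantities predicted by atomistic machine learning, from dipoles to the expansion coefficients of electron densities, are spherical tensors. A convenient way to respect their symmetry is to let a neural network produce only invariant scalars, and to multiply these by simple tensors built from the atomic positions. The accuracy of such a model is then limited by what the simple tensors can span.

Our starting point is the work of Domina, Bigi, Pegolo and Ceriotti [1], which extends the vector result of Ref. [2]. They show that a proper equivariant tensor of order $\lambda$ has the form

$$
T=\sum_{i_1\le\dots\le i_\lambda} f_{i_1\dots i_\lambda}\,(\mathbf r_{i_1}\,\widetilde\otimes\cdots\widetilde\otimes\,\mathbf r_{i_\lambda})_\lambda , \tag{1}
$$

where the $f$ are $O(3)$-invariant and the vectors are maximally coupled. They reduce this to couplings of three distinct vectors. Averaging over all triplets of neighbors has cubic cost per center, which leads them to an approximate model. They also observe that the usual reduction from triplets to pairs is not directly available, because it relies on a cross product, which has the wrong parity.

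The obstacle is real. For three vectors along the coordinate axes, the tensor represented by the harmonic polynomial

$$
h=xyz \tag{2}
$$

is orthogonal to every coupling of two of them. We ask how common such examples are. *How many atoms must enter each basis tensor, and on which structures do pairs of interatomic vectors fail?*

Pointwise spanning is an established criterion for the completeness of equivariant models [6], and the rank of learned tensor bases has been examined numerically [7]. Degenerate structures of *invariant* descriptors are also well studied [8]. To our knowledge, the structures on which a three-body *tensor basis* fails, even with perfect scalars, have not been determined.

We show that these structures are governed by reflection groups. The link between harmonic polynomials and systems of mirrors is classical [10,11] and is used, for example, in integral geometry [9]. Our main new ingredient is a sharp bound on the size of a point set all of whose planes are parallel to such mirrors. Section II states the results, Section III discusses their practical consequences, and the appendices contain the proofs.

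## II. Methods

### A. Definitions

Fix $\lambda\ge1$ and let $V$ be the $(2\lambda+1)$-dimensional space of real harmonic homogeneous polynomials of degree $\lambda$ in $\mathbf u=(x,y,z)$. An element $g\in O(3)$ acts on *proper tensors* by $gh=h\circ g^{-1}$, and on *pseudotensors* by $gh=\det(g)\,h\circ g^{-1}$. We use the invariant inner product $\langle p,q\rangle=p(\partial)q/\lambda!$. Up to normalization, the maximal coupling $[\mathbf a_1\cdots\mathbf a_\lambda]$ is the orthogonal projection of $\prod_i(\mathbf a_i\cdot\mathbf u)$ onto $V$. Thus

$$
\langle[\mathbf a_1\cdots\mathbf a_\lambda],h\rangle=\frac{\partial_{\mathbf a_1}\cdots\partial_{\mathbf a_\lambda}h}{\lambda!},\qquad \langle[\mathbf a^\lambda],h\rangle=h(\mathbf a). \tag{3}
$$

A *structure* $X=(\mathbf r_1,\dots,\mathbf r_n)$ consists of $n\ge4$ distinct points, and $\mathbf r_{ij}=\mathbf r_j-\mathbf r_i$. Atoms are distinguishable until Sec. II E. All functions of a structure are assumed continuous and translation invariant. A *scalar* is a real $O(3)$-invariant function, and a *target* is an equivariant function with values in $V$.

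An *$m$-body basis* is a finite family of targets $B_\alpha$, each depending on at most $m$ atoms. It is *universal* if every target can be approximated, uniformly on compact sets, by sums $\sum_\alpha f_\alpha B_\alpha$ with scalar coefficients. As in Eq. (1), the scalars may depend on all the atoms.

### B. Pair couplings

The *pair couplings* of two vectors are

$$
B_l(\mathbf a,\mathbf b)=
\begin{cases}
[\mathbf a^l\,\mathbf b^{\lambda-l}], & 0\le l\le\lambda\quad\text{(proper)},\\
[(\mathbf a\times\mathbf b)\,\mathbf a^l\,\mathbf b^{\lambda-1-l}], & 0\le l<\lambda\quad\text{(pseudo)}.
\end{cases}
$$

We study the three-body expansion

$$
T(X)=\sum_{i,j,k\ \text{distinct}}\ \sum_l f_{ijk,l}(X)\,B_l(\mathbf r_{ij},\mathbf r_{ik}). \tag{4}
$$

**Proposition 1.** *Let $\mathbf a,\mathbf b$ be independent and let $\sigma$ be the reflection in their plane. Their pair couplings form a basis of $V^\sigma=\{h\in V:\sigma h=h\}$.*

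One triangle of atoms therefore supplies exactly the tensors that are symmetric under its own mirror.

### C. Results

Call a plane *spanned* if it contains three noncollinear atoms. Let $W(X)\subset O(3)$ be the group generated by the reflections whose mirrors are parallel to spanned planes. For nonplanar $X$, the *missing space* $N(X)$ is the orthogonal complement of all the couplings in Eq. (4). For planar or collinear $X$ we set $N(X)=0$.

**Proposition 2.** *For nonplanar $X$,*

$$
N(X)=\{h\in V: gh=\det(g)\,h\ \text{ for all } g\in W(X)\}, \tag{5}
$$

*and $N(X)$ is orthogonal to every three-body basis evaluated at $X$. For any target $T$ and compact set $K$, the infimum of the uniform error of Eq. (4) on $K$ equals*

$$
\sup_{X\in K}\big\|\operatorname{proj}_{N(X)}T(X)\big\| . \tag{6}
$$

In particular, no other coupling path or radial function of two interatomic vectors can improve on the maximal couplings.

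A group generated by reflections whose normals span $\mathbb R^3$ is of one of three kinds:

- It is dense in $O(3)$, and nothing is missing.
- It is *axial*, meaning that every normal is parallel or perpendicular to one line. Its closure is $D_{mh}$ with $2\le m\le\infty$.
- It is one of the polyhedral groups $T_d$, $O_h$, $I_h$.

In the last two cases, the dimension of the space (5) is the coefficient of $t^\lambda$ in

$$
\frac{t^{p+q-1}}{(1-t^p)(1-t^q)}\ \ \text{(proper)},\qquad \frac{1}{(1-t^p)(1-t^q)}\ \ \text{(pseudo)}. \tag{7}
$$

For $D_{mh}$ we have $(p,q)=(2,m)$, with the convention $t^\infty=0$. The polyhedral groups give the following sets of missing orders.

| Group | $(p,q)$ | Set | Proper tensors | Pseudotensors |
|---|---|---|---|---|
| $T_d$ | $(3,4)$ | $\Lambda_T$ | $6,9,10$, all $\lambda\ge12$ | $3,4$, all $\lambda\ge6$ |
| $O_h$ | $(4,6)$ | $\Lambda_O$ | $9$, odd $\lambda\ge13$ | even $\lambda\ge4$ |
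| $I_h$ | $(6,10)$ | $\Lambda_I$ | $15,21,25,27$, odd $\lambda\ge31$ | $6,10,12$, even $\lambda\ge16$ |

For either parity, $\Lambda_I\subset\Lambda_O\subset\Lambda_T$.

Consider first a single center, which is the setting of Eq. (1). Equations (5) and (7) then apply to the group generated by the planes of pairs of input vectors. Write $\tau=(1+\sqrt5)/2$, and identify opposite directions.

**Proposition 3.** *Let a finite set of nonzero vectors span $\mathbb R^3$. Their pair couplings fail to span $V$, for some order and parity, if and only if one of the following holds.*

1. *One of their directions is perpendicular to all the others.*
2. *Up to an orthogonal transformation, their directions lie in one of the five sets*

$$
\begin{aligned}
\mathcal O_6&=\{\mathbf e_1,\mathbf e_2,\mathbf e_3,(1,1,0),(1,1,\pm1)\},\\
\mathcal O_7&=\{\mathbf e_1,\mathbf e_2,\mathbf e_3,(1,\pm1,\pm1)\},\\
\mathcal I_7&=\{\mathbf e_3,(0,\tau,\pm1),(\pm1,0,\tau),(0,1,\pm\tau^2)\},\\
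\mathcal I_7'&=\{\mathbf e_3,(0,\tau,\pm1),(\pm1,0,\tau),(\pm\tau^2,0,1)\},\\
\mathcal I_8&=\{(\tau,\pm1,0),(0,\tau,\pm1),(\pm1,0,\tau),(0,1,\pm\tau^2)\}.
\end{aligned}
$$

The list includes the ideal tetrahedral, octahedral, bipyramidal and icosahedral coordinations. The set $\mathcal O_7$ describes the first two shells of a body-centered cubic lattice. Since bond lengths are unconstrained, these environments need not have any symmetry, and they can contain any number of atoms.

Using all atoms as centers changes the picture. A failing structure must then look like an entry of Proposition 3 from every one of its atoms.

**Proposition 4.** *Let $X$ be nonplanar, with $W(X)$ not dense in $O(3)$. Then $W(X)$ is $T_d$, $O_h$ or $I_h$, and $n\le4$, $7$ or $9$, respectively. Up to similarity, each bound is attained by exactly one point set:*

$$
\begin{aligned}
X_4&=\{(\pm1,0,0),\ (0,\pm1,1)\},\\
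X_7&=\{\mathbf 0,\ (\pm1,\pm1,0),\ \pm\mathbf e_3\},\\
X_9&=\{\mathbf 0,\ \pm\tau\mathbf e_1,\ \pm\mathbf e_2,\ \pm\tau^{-1}\mathbf e_3,\ \pm\tau^2\mathbf e_3\}.
\end{aligned}
$$

The proof, in Appendix C, first uses the four faces of a tetrahedron to exclude the axial groups. In the remaining groups, a line through two atoms lies in at most five spanned planes. Together with Proposition 3, this leaves little room for collinear or coplanar atoms, and the bounds follow by counting.

We can now state the main result. Define

$$
\Lambda(n)=\begin{cases}\Lambda_T,&n=4,\\ \Lambda_O,&5\le n\le7,\\ \Lambda_I,&n=8,9,\\ \varnothing,&n\ge10.\end{cases} \tag{8}
$$

**Proposition 5.** *The smallest body order of a universal basis for tensors of order $\lambda\ge1$ on $n\ge4$ atoms is*

- *two, for proper tensors with $\lambda\le2$;*
- *four, if $\lambda\in\Lambda(n)$;*
- *three, in all other cases.*

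*The pair couplings are universal exactly when $\lambda\notin\Lambda(n)$. In particular, for $n\ge10$ they are universal at every order and for both parities.*

No genericity assumption is involved. Universality alone, however, would allow the scalars to diverge as a molecule becomes planar and all its mirrors merge. For differentiable targets this can be avoided.

**Proposition 6.** *Let $\lambda\notin\Lambda(n)$, and let $T$ be a target of class $C^{s+1}$, with $0\le s\le\infty$. Then Eq. (4) holds exactly on the set of all noncollinear structures, with scalars of class $C^s$.*

### D. An example

Take an ideal octahedral complex $\mathrm{MA_3B_3}$, with the A ligands on the positive coordinate axes and the B ligands on the negative ones. Its $C_{3v}$ symmetry allows the component (2) of the hyperpolarizability. The planes through the metal generate $D_{2h}$, so no three-body basis centered on the metal can produce this component.

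Centering also on the ligands adds the plane AAA. It meets the coordinate planes at the angle $\arccos(1/\sqrt3)$, an irrational multiple of $\pi$. The group becomes infinite, hence dense by Proposition 4, and every tensor is recovered.

For $X_9$ no choice of centers helps. Its first missing tensors are a pseudotensor of order 6 and a proper tensor of order 15. The latter is the product of the linear forms defining the fifteen icosahedral mirrors.

### E. Permutational invariance

If a target is invariant under exchanges of atoms of the same species, Eq. (4) can be averaged over those exchanges. The scalars then take the form $f_l(\mathbf r_i,\mathbf r_j,\mathbf r_k,[\text{other atoms}])$, with at most $\lambda+1$ functions per ordered triple of species. The positive results above therefore hold for any composition.

Permutational invariance may also force a missing component of the target to vanish. For a single species this improves the thresholds.

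**Proposition 7.** *For targets invariant under all permutations of the atoms, Proposition 5 holds with $\Lambda(n)$ replaced by $\Lambda_O$ for $n=4,5$, by $\Lambda_I$ for $6\le n\le8$, and by $\varnothing$ for $n\ge9$.*

## III. Practical consequences

### A. The number of triples

Equation (4) has quadratic cost per center, and a bounded number of centers is enough.

**Corollary 8.** *For $n\ge10$ distinguishable atoms, the pair couplings centered on any nine fixed atoms are universal. They involve at most $9\binom{n-1}{2}$ triples. Except for proper vectors, every universal three-body basis involves at least $n(n-1)/6$ triples.*

### B. High angular orders

Let $P_\sigma=(1+\sigma)/2$ and $M=\sum_\sigma P_\sigma$, where the sum runs over the reflections associated with spanned planes. When $W(X)$ is dense, a tensor splits into mirror-symmetric parts as $h=\sum_\sigma P_\sigma M^{-1}h$. The squared norms of the parts add up to $\langle h,M^{-1}h\rangle$. The spectral gap theorem of Bourgain and Gamburd [12] controls this quantity at all orders at once.

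**Corollary 9.** *If $X$ is nonplanar, has at least ten atoms and has algebraic coordinates, then $\|M^{-1}\|$ is bounded independently of $\lambda$ and of the parity.*

### C. Limitations and differences with other constructions

Coordinate frames built on two neighbors underlie the universal constructions of Refs. [3–5]. When a tensor is expanded in such a frame, the components that are odd under the mirror are pseudoscalars. Equation (4) recovers those components from the mirrors of other triangles, so that all its coefficients are functions of interatomic distances.

Our results concern the basis and assume unrestricted scalars. The bound in Corollary 9 depends on $X$, and it controls the mirror-symmetric parts, not their coefficients in the basis $B_l$. At collinear structures we prove approximation only. Pseudoscalars ($\lambda=0$) are excluded throughout, since every three-body pseudoscalar vanishes.

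With a cutoff, the pair couplings still span $V$ whenever some ten noncoplanar atoms are all within range of each other. A short cutoff can fail at any system size. For example, all nearest-neighbor angles in an ideal diamond lattice lie in planes parallel to mirrors of $T_d$.

## IV. Discussion

A scalar-based model needs neither triplets of neighbors nor pseudoscalar coefficients in order to be universal for tensors of positive order. The mirror symmetries of different triangles compensate for each other unless they fit into an axial or polyhedral reflection group. Around one center this happens for familiar coordination geometries. For a whole molecule it is impossible beyond nine atoms.

The exceptional structures also provide exact tests for implementations, since Eq. (6) is an error floor for every model with a three-body tensor basis. We have not tested how the size of the scalars near these structures affects training.

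## Appendix A. Mirrors and missing tensors

**Proof of Proposition 1.** Choose coordinates in which the plane is $z=0$. Laplace's equation determines $h\in V$ from the two binary forms $h|_{z=0}$ and $\partial_zh|_{z=0}$. By a dimension count these can be chosen freely. The polynomials in $V$ that are even in $z$ therefore form a space of dimension $\lambda+1$, and the odd ones a space of dimension $\lambda$. These spaces are $V^\sigma$ in the proper and pseudo cases, respectively.

By equivariance, the pair couplings lie in $V^\sigma$. Suppose $h\in V^\sigma$ is orthogonal to all of them. Equation (3) gives $h|_{z=0}=0$ in the proper case and $\partial_zh|_{z=0}=0$ in the pseudo case. The other binary form vanishes by parity, so $h=0$. Hence the couplings span $V^\sigma$, and their number equals its dimension. $\square$

**Proof of Proposition 2.** The orthogonal complement of $V^\sigma$ is $\{h:\sigma h=-h\}$. Intersecting over the spanned planes gives Eq. (5). Any three atoms of a nonplanar structure lie in a spanned plane, and an equivariant function of them is fixed by the corresponding reflection. Its value is therefore orthogonal to $N(X)$.

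If $X$ is planar and noncollinear, then $T(X)\in V^\sigma$. If $X$ is collinear, $T(X)$ is fixed by every reflection whose mirror contains the direction of the line. It is then a multiple of $[\mathbf r_{12}^\lambda]$ in the proper case, and zero in the pseudo case. In all these cases $T(X)$ lies in the span of the pair couplings.

It remains to show that, for any finite basis $\{B_\alpha\}$, the infimum of the uniform error equals

$$
E=\sup_{X\in K}\operatorname{dist}\big(T(X),\operatorname{span}_\alpha B_\alpha(X)\big). \tag{A1}
$$

Clearly $E$ is a lower bound. The converse is a standard partition-of-unity argument. Fix $\varepsilon>0$, and for a constant vector $c$ define the scalar

$$
w_c=\max\Big(0,\ E+\varepsilon-\big\|T-\textstyle\sum_\alpha c_\alpha B_\alpha\big\|\Big).
$$

At every point of $K$ some $w_c$ is positive. By compactness, finitely many of them have a sum $w\ge\delta>0$ on $K$. Put $f_\alpha=\sum_cw_cc_\alpha/\max(w,\delta)$. On $K$, the residual $T-\sum_\alpha f_\alpha B_\alpha$ is a convex combination of vectors of norm less than $E+\varepsilon$. $\square$

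**The groups and Eq. (7).** The finite reflection groups of rank three are $D_{mh}$, $T_d$, $O_h$ and $I_h$ [11, Ch. 2]. The closure of an infinite one has identity component $SO(3)$ or $SO(2)$. In the first case the group is dense in $O(3)$, and the space (5) vanishes because $\lambda\ge1$. In the second, every reflection preserves the axis of $SO(2)$, so the group is axial with closure $D_{\infty h}$. The space (5) then contains only the zonal pseudotensors of even order.

For a finite group, Eq. (5) selects the invariant harmonic polynomials in the pseudo case and the alternating ones in the proper case. By Chevalley's theorem, the invariant polynomials form a polynomial algebra with generators of degrees $2,p,q$. The alternating polynomials are the invariant multiples of the product of the $p+q-1$ linear forms defining the mirrors [11, Ch. 3]. Restricting to harmonic polynomials multiplies the Hilbert series by $1-t^2$, which gives Eq. (7).

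## Appendix B. Directions around one center

For a polyhedral group, an *axis* is the intersection of two mirrors. It is *$m$-fold* if exactly $m$ mirrors contain it. Two distinct axes are *adjacent* if they lie in a common mirror, and a *clique* is a set of pairwise adjacent axes.

**The group $O_h$.** The mirrors are the coordinate planes and the six mirrors $x=\pm y$, $y=\pm z$, $z=\pm x$ of $T_d$. There are three fourfold axes $\mathbf e_i$, four threefold axes $(1,\pm1,\pm1)$, and six twofold axes equivalent to $(1,1,0)$. The first seven form the clique $\mathcal O_7$.

The neighbors of $(1,1,0)$ are the $\mathbf e_i$, the axes $(1,1,\pm1)$ and the axis $(1,-1,0)$. The last is not adjacent to $(1,1,\pm1)$. A clique containing $(1,1,0)$ therefore lies in the clique $\mathcal O_6$ or in $\{\mathbf e_1,\mathbf e_2,\mathbf e_3,(1,\pm1,0)\}$.

**The group $I_h$.** The mirror normals are the $\mathbf e_i$ and the cyclic permutations of $(1,\pm\tau,\pm\tau^2)$. There are 6 fivefold, 10 threefold and 15 twofold axes. The group is transitive on each class of axes and on the mirrors. Every mirror contains two axes of each class. In the mirror $x=0$ they are, respectively,

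$$
(0,\tau,\pm1),\qquad(0,1,\pm\tau^2),\qquad\mathbf e_2,\ \mathbf e_3. \tag{B1}
$$

We need two facts.

*(I1) A fivefold axis is adjacent to every other fivefold or threefold axis. No three fivefold axes are coplanar.* Its five mirrors contain five further fivefold axes and ten threefold axes, all distinct. Any two fivefold axes thus span a mirror, which contains no third.

*(I2) Threefold axes lying in different coordinate planes are not adjacent. No three threefold axes form a clique.* The vector $(0,1,\tau^2)\times(\tau^2,0,1)=(1,\tau^4,-\tau^2)$ is not normal to a mirror, and the other such pairs are equivalent to this one. The three threefold neighbors of $(1,1,1)$ are the cyclic permutations of $(0,1,\tau^2)$, so no two of them are adjacent.

It follows that a clique without twofold axes lies in a copy of $\mathcal I_8$. A clique containing $\mathbf e_3$ lies in the union of the mirrors $x=0$ and $y=0$. If it has no other twofold axis, (I2) places it in $\mathcal I_7$ or $\mathcal I_7'$. Suppose instead that it also contains, say, $\mathbf e_1$. Its only possible member outside $y=0$ is then $\mathbf e_2$, and no fourth axis is adjacent to all three $\mathbf e_i$. If such a clique spans $\mathbb R^3$, it is therefore $\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$. Finally, $\mathcal I_7$, $\mathcal I_7'$ and $\mathcal I_8$ are themselves cliques, by (I1) and Eq. (B1).

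**Proof of Proposition 3.** By Proposition 1 and Eq. (7), failure occurs exactly when the group generated by the planes of pairs is not dense. Each input vector lies in two distinct such planes. If the group is axial, every direction is therefore parallel or perpendicular to its axis, which gives case 1.

If the group is polyhedral, the directions form a spanning clique of $O_h\supset T_d$ or of $I_h$. Each clique found above falls under case 1 or case 2. Conversely, case 1 gives an axial group, and case 2 gives a subgroup of $O_h$ or $I_h$. $\square$

## Appendix C. Proof of Proposition 4

A nonplanar structure contains a tetrahedron, any three of whose four face normals are independent. In an axial group at least three of the four would be perpendicular to the axis. Hence $W(X)$ is polyhedral.

A *connecting line* is a line through two atoms. We use four elementary observations.

- **(a)** A connecting line lies in at least two spanned planes, so it is parallel to an axis. If that axis is $m$-fold, at most $m$ spanned planes contain the line, and these planes cover $X$.
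- **(b)** The directions from any atom to the others form a spanning clique.
- **(c)** An atom outside a plane sees the atoms in that plane along distinct directions, none parallel to the plane.
- **(d)** Four coplanar points that are not all collinear determine at least four directions. If no three are collinear and there are only four directions, the points form a parallelogram.

Observation (d) is clear if three of the points are collinear. Otherwise, only disjoint pairs of points can give parallel lines. Two such coincidences give a parallelogram, whose diagonals are not parallel.

### 1. The tetrahedral group

A mirror of $T_d$ contains one twofold axis and two threefold axes. By (d), every spanned plane contains exactly three atoms, and exactly one side of their triangle is twofold. Applying (a) to that side gives $n=4$.

The tetrahedron then has two twofold edges, which are opposite. After a similarity they lie on the lines $\{y=z=0\}$ and $\{x=0,\ z=1\}$. The other four edges have directions $(\pm1,\pm1,1)$, so $X=X_4$.

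### 2. The octahedral group

Some spanned plane is parallel to a coordinate plane, since otherwise $W(X)\subset T_d$. Such a mirror contains two fourfold and two twofold axes, so a triangle in it has a twofold side. Let $L$ be the line of that side, with direction $(1,1,0)$.

Put the origin on $L$, and write $[\xi,\eta,z]$ for the point $(\xi+\eta,\xi-\eta,z)$. By (a), the atoms outside $L$ form two nonempty sets, $A\subset\{z=0\}$ and $A'\subset\{\eta=0\}$.

We first show that $|A'|\le2$. An atom of $A$ sees $A'$ along a clique of axes lying in neither of these two mirrors. In Cartesian coordinates the candidates are $(1,-1,\pm1)$, $(1,0,\pm1)$ and $(0,1,\pm1)$. Each twofold candidate has exactly two neighbors in this list, and those neighbors are not adjacent. So the list contains no clique of size three.

The mirrors not containing $L$ are $\xi=0$, $\xi=\pm\eta$ and $\xi=\pm\eta\pm z$. For atoms $p\in L$, $a\in A$ and $b\in A'$, it follows that

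$$
\alpha=\frac{\xi_a-\xi_p}{\eta_a}\in\{0,\pm1\},\qquad \beta=\frac{\xi_b-\xi_p}{z_b}\in\{0,\pm1\},\qquad \alpha=0\Rightarrow\beta=0. \tag{C1}
$$

Normalize the two extreme atoms of $L$ to $\xi=\pm1$. Applying Eq. (C1) to both gives

$$
A\subset\{[0,\pm1,0],[\pm1,\pm2,0]\},\qquad A'\subset\{[0,0,\pm1],[\pm1,0,\pm2]\}.
$$

Suppose first that $A$ contains a point with $\xi\neq0$, which by symmetry we take to be $[1,2,0]$. Equation (C1) shows that $A'\subset\{[1,0,\pm2]\}$, that $L$ contains only two atoms, and that $A$ has no point with $\xi=-1$. The directions $[1,\pm3,0]$ are not axes. Hence $A$ omits $[0,-1,0]$ and contains at most one of $[0,1,0]$ and $[1,-2,0]$. Thus $n\le6$, and if $n=6$ the reflection $z\mapsto-z$ preserves $X$.

Otherwise $A\subset\{[0,\pm1,0]\}$, and the only possible third atom on $L$ is the origin. If it is present, Eq. (C1) gives $A'\subset\{[0,0,\pm1]\}$. Thus $n\le7$, with equality only for $X_7$. If $n=6$, either $|A|=2$ and $\eta\mapsto-\eta$ preserves $X$, or the origin is present, $|A'|=2$, and $z\mapsto-z$ preserves $X$.

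We have also proved the following statement.

**(e)** If $W(X)=O_h$ and $n\ge6$, then the point set $X$ has a mirror symmetry whose linear part belongs to $W(X)$.

### 3. The icosahedral group

Let $k$ be the largest number of collinear atoms. These atoms and one further atom determine $k+1$ axes in one mirror, so $k\le5$.

**Case $k\ge4$.** Let $L$ contain $k$ atoms. Divide the remaining atoms into nonempty classes $A_1,\dots,A_r$ according to the plane they span with $L$. Since $X$ is nonplanar, $r\ge2$.

A line $L'$ joining atoms of different classes is skew to $L$. It lies in $k$ distinct spanned planes, one for each atom of $L$, and is therefore fivefold. If $k=5$, these planes account for all five mirrors containing the direction of $L'$, and none is parallel to $L$. By (I1), $L$ is then twofold, so $r=2$.

Suppose $r\ge3$, so that $k=4$. Three atoms from different classes are joined by fivefold lines, and are collinear by (I1). All atoms outside $L$ consequently lie on one line, and $n\le2k=8$.

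Suppose $r=2$. An atom $a\in A_1$ sees $A_2$ along distinct fivefold axes parallel to neither of the two planes through $L$. We claim that at most two are available.

- If $L$ is not fivefold, the two planes account for four of the six fivefold axes.
- If $L$ is fivefold, $a$ sees the atoms of $L$ along at least four of the five other axes of its plane, one of which must be twofold. A twofold axis is adjacent to only four fivefold axes, and two of those are parallel to this plane. The claim follows from (b).

Thus $|A_2|\le2$, and likewise $|A_1|\le2$, so $n\le k+4\le9$.

If $n=9$, then $k=5$ and $L$ is twofold. Take $L$ to be the $z$ axis, with $A_1\subset\{y=0\}$ and $A_2\subset\{x=0\}$. Every atom of either class sees the other class along both directions $(\tau,\pm1,0)$. Normalizing one atom of $A_2$ to $\mathbf e_2$ gives $A_1=\{\pm\tau\mathbf e_1\}$ and $A_2=\{\pm\mathbf e_2\}$. The atom $\mathbf e_2$ sees $L$ along all five axes in Eq. (B1) other than $\mathbf e_3$. These meet $L$ at $z=0,\pm\tau^{-1},\pm\tau^2$, so $X=X_9$.

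**Case $k\le3$, with a twofold connecting line.** We first bound the number of atoms in a spanned plane. An outside atom sees them along part of a spanning clique. No four of these directions are coplanar, because $k\le3$.

Each of $\mathcal I_7$ and $\mathcal I_7'$ has five coplanar members, and so allows at most five atoms. The clique $\mathcal I_8$ has two fivefold members parallel to the plane, and so allows at most six. Thus a spanned plane contains at most six atoms. If it contains six, every outside atom sees atoms of the plane along all four fivefold axes not parallel to it.

Take the twofold line to be the $z$ axis, so that $X\subset\{x=0\}\cup\{y=0\}$. If both planes contain at most five atoms, then $n\le5+5-2=8$. Otherwise, say $y=0$ contains six. For every atom $b=(0,y_b,z_b)$ with $y_b\ne0$, the directions $(\tau,\pm1,0)$ lead to two atoms $(\pm\tau y_b,0,z_b)$.

The line joining these two atoms is twofold, so (a) gives $X\subset\{y=0\}\cup\{z=z_b\}$. All such atoms $b$ therefore have the same $z_b$. They also have the same $|y_b|$, since otherwise four atoms would be collinear. Hence there are at most two of them, and $n\le8$.

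**Case $k\le3$, with no twofold connecting line.** Only four directions are available in each spanned plane. By Eq. (B1), their slopes in suitable coordinates are $\pm\tau^{-1}$ and $\pm\tau^2$, with cross-ratio

$$
\left(\frac{\tau^2-\tau^{-1}}{\tau^2+\tau^{-1}}\right)^2=\tau^{-2}.
$$

The sides and diagonals of a parallelogram have cross-ratio $-1$, $2$ or $1/2$, depending on their ordering. So $X$ contains no parallelogram.

Two three-atom lines cannot share an atom, because their other four atoms would form a parallelogram by (d). Deleting one atom from each three-atom line therefore leaves at least $2n/3$ atoms, no three collinear.

Color each pair of remaining atoms according to whether its line is threefold or fivefold. A mirror contains only two axes of each kind, so no triangle is monochromatic. Every two-coloring of the pairs of six points contains a monochromatic triangle. Hence $2n/3\le5$, and $n\le7$.

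### 4. The bounds are attained

The faces of $X_4$ have normals $(0,1,\pm1)$ and $(1,0,\pm1)$. The spanned planes of $X_7$ have these normals, together with $\mathbf e_3$ and $(1,\pm1,0)$. The corresponding groups are $T_d$ and $O_h$.

A spanned plane of $X_9$ is either a coordinate plane or passes through one nonzero atom on each coordinate axis. In the second case its normal is

$$
(\pm\tau^{-1},\pm1,\pm\tau)\propto(\pm1,\pm\tau,\pm\tau^2)\quad\text{or}\quad(\pm\tau^{-1},\pm1,\pm\tau^{-2})\propto(\pm\tau,\pm\tau^2,\pm1).
$$

Thus $W(X_9)$ is a polyhedral reflection subgroup of $I_h$. It equals $I_h$, because $T_d$ and $O_h$ have elements of order four and $I_h$ has none. $\square$

## Appendix D. The minimal body order

At a nonplanar structure $X$, a target can take any prescribed value $h\in V$. To see this, place the centroid at the origin, set $T(gX)=gh$ on the orbit of $X$, extend continuously, and average over $O(3)$. Let $S(X)$ be the group of linear parts of the isometries preserving the unlabeled point set. The same argument shows that the possible values of permutation-invariant targets at $X$ are exactly the tensors fixed by $S(X)$.

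**Proof of Proposition 5.** If $\lambda\notin\Lambda(n)$, Proposition 4 and Eq. (7) give $N(X)=0$ for all $X$. The pair couplings are then universal by Proposition 2.

If $\lambda\in\Lambda(n)$, choose a nonplanar $n$-point subset of $X_4$, $X_7$ or $X_9$, according to the range of $n$ in Eq. (8). Its missing space is nonzero, so no three-body basis is universal.

Four-body bases always suffice. Three independent edges of a tetrahedron span $\mathbb R^3$, and so do their cross products. By multilinearity, their maximal couplings span $V$, with one cross product included in the pseudo case. Add these couplings to the pair couplings and apply Eq. (A1).

It remains to consider two-body bases. For proper tensors with $\lambda=1$, the pair couplings are already two-body. For $\lambda=2$, use

$$
2[\mathbf r_{ij}\mathbf r_{ik}]=[\mathbf r_{ij}^2]+[\mathbf r_{ik}^2]-[\mathbf r_{jk}^2].
$$

By the collinear argument in Appendix A, two-body pseudotensors vanish, and two-body proper tensors are multiples of $[\mathbf r_{ij}^\lambda]$. For $\lambda\ge3$, take the harmonic polynomial $h=z\operatorname{Im}(x+\mathrm iy)^{\lambda-1}$. Put one atom at $\mathbf e_3$. Put the others in the plane $z=0$, on the two lines through the origin at azimuths $0$ and $\pi/(\lambda-1)$, so that the structure is nonplanar and all its distances are distinct. Then $h(\mathbf r_{ij})=0$ for every pair. By Eq. (3), $h$ is orthogonal to every two-body basis. $\square$

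**Proof of Proposition 7.** The last example has trivial $S(X)$, so the statements about two-body and four-body bases are unchanged. A three-body obstruction now exists exactly when $S(X)$ fixes a nonzero element of $N(X)$.

By Eq. (5), this is impossible if $S(X)\cap W(X)$ contains an element of determinant $-1$. For $X_4$, the linear part of $(x,y,z)\mapsto(-y,x,1-z)$ is such an element. For octahedral structures with $n\ge6$, one is provided by (e). For $X_9$, take the inversion. By Proposition 4, only $O_h$ with $n\le5$ and $I_h$ with $n\le8$ remain.

Conversely, $S(X)$ normalizes $W(X)$, and both $O_h$ and $I_h$ are their own normalizers in $O(3)$. If a structure with one of these groups is chiral, then $S(X)\subset W(X)\cap SO(3)$ fixes all of $N(X)$. It therefore suffices to give chiral examples.

We use the fact that a pair of skew, nonperpendicular lines is chiral. For directions $\mathbf a,\mathbf a'$ and points $\mathbf p,\mathbf p'$ on the lines, the sign of $(\mathbf a\cdot\mathbf a')\det(\mathbf a,\mathbf a',\mathbf p'-\mathbf p)$ depends only on the unordered pair of lines, and an improper isometry reverses it.

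For $n=4$, take $(0,0,0)$, $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$. For $n=5$, add $(\frac12,\frac12,\frac12)$. The spanned planes are $z=0$, $x=1$, $x=y$, $y=z$ and, for $n=5$, $x+z=1$. Thus $W(X)=O_h$. Every symmetry preserves the unique longest segment and the pair of atoms outside it. These define skew, nonperpendicular lines.

For $n=8$, take two skew lines parallel to fivefold axes. Their angle is $\arccos(1/\sqrt5)$. Five planes through each line are parallel to mirrors. One of them is parallel to the other line, and the remaining four cut the other line in four points. Place atoms at the eight points so obtained. Every noncollinear triple spans one of these planes, so $W(X)=I_h$. For $n=6,7$, keep at least three atoms on each line. These are the only lines containing three atoms, so every symmetry preserves the pair. $\square$

## Appendix E. Regularity of the scalars

**Proof of Proposition 6.** Work with centered structures. It suffices to solve Eq. (4) near each noncollinear structure with $C^s$ coefficients that need not be invariant. A smooth partition of unity patches these solutions together. Averaging the coefficients over $O(3)$ then preserves the equation and makes them scalars.

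Near a nonplanar structure the pair couplings span $V$. The operator $G=\sum_\alpha B_\alpha B_\alpha^{\mathsf T}$ is invertible there, and $f_\alpha=\langle B_\alpha,G^{-1}T\rangle$ is a solution.

Now let $X^*$ be planar, with atoms $1,2,3$ noncollinear. For $X$ near $X^*$, let $\boldsymbol\nu$ be a smoothly chosen unit normal to their triangle, $\sigma$ the corresponding reflection, and $z_i=\boldsymbol\nu\cdot\mathbf r_{1i}$. Let $X_t$ be the structure obtained by multiplying all the heights $z_i$ by $t$. Then

$$
T(X)=T(X_0)+\sum_{i\ge4}z_iH_i(X),\qquad H_i(X)=\int_0^1(\boldsymbol\nu\cdot\nabla_i)T(X_t)\,dt. \tag{E1}
$$

The functions $H_i$ are of class $C^s$, and $T(X_0)\in V^\sigma$.

Fix $i\ge4$. Since atoms are distinct, the triangle has two sides $e,e'$ whose lines avoid atom $i$ at $X^*$. The plane through $e$ and atom $i$ is obtained from the plane of the triangle by a rotation about $e$ through the angle $\arctan(z_i/d)$. Here $d\neq0$ is the signed in-plane distance from the atom to the line.

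Let $R_e$ be the action of this rotation on $V$. The operator $D_e=(R_e-1)/z_i$ extends smoothly to $z_i=0$, where it is a nonzero multiple of the rotation generator $J_e$. Define $R_{e'}$ and $D_{e'}$ in the same way. We claim that

$$
\Phi:(V^\sigma)^3\to V,\qquad \Phi(v,w,w')=v+D_ew+D_{e'}w',
$$

is onto at $X^*$.

Let $h$ be orthogonal to its image. Then $\sigma h=-h$ and $J_eh\perp V^\sigma$. Since $e$ is parallel to the mirror, $\sigma J_e=-J_e\sigma$, so $J_eh$ also belongs to $V^\sigma$. Hence $J_eh=0$, and likewise $J_{e'}h=0$. Rotations about two distinct axes generate $SO(3)$, and $\lambda\ge1$, so $h=0$.

Consequently $\Phi$ has a smooth right inverse near $X^*$. Write $H_i=\Phi(v,w,w')$ with $v,w,w'$ of class $C^s$. Then

$$
z_iH_i=(z_iv-w-w')+R_ew+R_{e'}w'.
$$

The three terms are fixed by the mirrors of the triangles $(1,2,3)$, $(e,i)$ and $(e',i)$, respectively. These triangles are nondegenerate near $X^*$. By Proposition 1, each term, and also $T(X_0)$, has $C^s$ coordinates in the corresponding pair couplings. Substituting into Eq. (E1) completes the proof. $\square$

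## Appendix F. Proofs of the corollaries

**Proof of Corollary 8.** If $X$ is nonplanar, add one or two atoms to the nine centers to obtain a nonplanar subset of at least ten atoms. Every triple in this subset contains a center, so Propositions 1 and 4 show that the retained couplings span $V$. If $X$ is planar and noncollinear, each center belongs to a nondegenerate triangle. If $X$ is collinear, any bond suffices. Equation (A1) now gives universality.

For the lower bound, suppose that no basis tensor involves both atoms $i$ and $j$. Put all other atoms on the $z$ axis, and put $i$ and $j$ off the axis at azimuths $0$ and $\theta\in(0,\pi)$. Every basis tensor is fixed by one of the two corresponding vertical mirrors. In the pseudo case, the zonal harmonic is orthogonal to all of them. In the proper case with $\lambda\ge2$, the same holds for $\operatorname{Im}(x+\mathrm iy)^\lambda$ when $\theta=\pi/\lambda$. Thus all $\binom n2$ pairs must be covered, and each triple covers three. $\square$

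**Proof of Corollary 9.** The theorem of Ref. [12] states that a finite symmetric set of matrices with algebraic entries that generates a dense subgroup of $SU(2)$ has an averaging operator with a spectral gap on $L^2(SU(2))$.

By Proposition 4, the products $\sigma\sigma'$ of two generating reflections generate a dense subgroup of $SO(3)$. Their lifts to $SU(2)$ are algebraic and generate a dense subgroup. Hence there is $c>0$, independent of $\lambda\ge1$, such that every $h\in V$ satisfies $\|\sigma\sigma'h-h\|\ge c\|h\|$ for some pair $\sigma,\sigma'$. Since

$$
\|\sigma\sigma'h-h\|=2\|P_{\sigma'}h-P_\sigma h\|,
$$

we obtain $\langle h,Mh\rangle=\sum_\sigma\|P_\sigma h\|^2\ge c^2\|h\|^2/8$. $\square$
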